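# Limits of set based velocity shaping under sampled control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reach-avoid set of a manipulator on a prescribed path when the path acceleration is held constant over sampling periods of fixed length. The velocity must stay at all times between two positive limit curves that the manipulator can follow, so in continuous time every admissible state reaches the end of the path. Let $r$ be the ratio of the sampling period to an explicit critical period. For $r\le 1/2$, every admissible state remains safe. For $1/2<r\le1$, a central band of relative width $2\sqrt{r(1-r)}$ in squared velocity remains safe, and this constant is best possible. If $r$ may exceed one by any fixed amount, limit curves with $O(n)$ pieces can split a slice of the reach-avoid set into $2^n$ components. With constraints enforced exactly, it is then NP-hard to decide whether all or none of the states before a short final part of the path are safe. The results hold for every fixed manipulator and path that allow both acceleration and braking at low speed.

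## I. Introduction

Robots that work near people need velocity profiles with formal safety guarantees. When the path is given, the dynamics of any manipulator reduce to a constrained double integrator in the plane of path position and path velocity. Minimum time control in this plane is classical [1], [2]. Later methods propagate whole intervals of admissible velocities along the path [3], [4].

McGovern, Athanasopoulos and McLoone [5] treat the task as a reach-avoid problem. They use ordering relations between trajectories to construct a safe set bounded by two curves, and obtain state feedback by interpolating between curves. Their controller is implemented digitally, by holding the path acceleration for a fixed period $T$. Their sampling condition [5, Section VII.A] keeps the held input admissible. It does not address the state constraints, and it places no restriction on $T$ when the acceleration limits are constant.

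A natural improvement would be to compute the reach-avoid set of the sampled system itself. We therefore ask: for which periods does a simple safe set survive, and can the largest one still be computed?

The answer depends on the ratio
$$r=\frac{a\bar vT}{w}.$$
Here $a$ bounds the acceleration needed to follow the limit curves and is assumed to be available, $\bar v$ is the largest admissible velocity, and $w$ is the smallest gap between the curves in the variable $v^2/2$. For a positive lower limit curve, and the whole final slice as target, we establish the following.

- For $r\le1$, an explicit band is safe, and no wider band can be guaranteed (Theorem 1).
- If $r\le1+\eta$ is allowed, for any $\eta>0$, the safe initial velocities can form exponentially many components. A state feedback that serves all of them must change sign exponentially often (Theorem 2).
- In the same range, with exact constraints, even an all-or-nothing approximation of the reach-avoid set is NP-hard (Theorem 3).

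**Illustrative Example 1.** Suppose that $a=10$, that admissible velocities range from $1$ to $2$, and that $w=0.2$. Up to $T=5$ ms, sampling loses no state. At $8$ ms, at least $80\%$ of each slice, measured in $v^2$, is safe. At $10$ ms the centre curve is still safe, and the guarantee ends there.

The fast algorithms of [4], [6] also discretise the problem, but on a grid of *positions*. With a clock, the switching positions depend on the earlier inputs, and this dependence causes the hardness. For sampled systems, tight acceleration bounds are known for constant joint limits [7], and viability kernels of linear systems can be approximated under convex constraints [8]. Sufficient conditions for nonlinear systems are given in [9], and [10] preserves reach-avoid guarantees under sufficiently fast sampling. We are not aware of an earlier sharp threshold or complexity lower bound for the sampled problem on a fixed path.

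Two ideas are borrowed. Encoding exponentially many choices in nearby trajectories is due to Canny and Reif [11], and related hardness results cover kinodynamic and curvature-constrained planning among obstacles [12], [13]. Here the configuration space is one-dimensional, and the choices are stored in the phase of the sampling clock. The chord estimate and the counting of sign alternations used below are classical in polygonal approximation, see, e.g., [14].

Section II states the problem and Section III gives the guaranteed band. Section IV constructs the constraints used in the lower bounds, which are stated in Sections V and VI. Section VII concludes. All proofs are in the Appendix.

## II. Preliminaries

*Notation:* The state is $x=(s,v)$, with path position $s\in[0,1]$ and path velocity $v$. We write $e=v^2/2$. A *slice* of a set is its intersection with a line of constant $s$, and the *initial slice* is the one at $s=0$.

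The projected dynamics are [1], [2], [5]
$$\dot s=v,\qquad \dot v=u,\qquad D(x)\le u\le A(x),\tag{1}$$
where $A$ and $D$ are determined by the manipulator, the path and the torque limits. While $v>0$, a trajectory is the graph of a function $e(s)$ with $de/ds=u$.

**Assumption 1.** There are rational numbers $a,v_0>0$ such that $D(x)\le-a$ and $A(x)\ge a$ whenever $0\le v\le v_0$.

For continuous model data, this holds when the gravity torques along the path are strictly within the actuator limits. The manipulator, the path, $a$ and $v_0$ are fixed throughout. A single joint with $|\ddot s|\le1$ is an example.

The constraint set, called a *corridor*, is
$$\mathcal X=\{(s,v): s\in[0,1],\ v>0,\ L(s)\le v^2/2\le U(s)\}.$$
The target is its slice at $s=1$. Let $\underline v$ and $\bar v$ be the smallest and largest velocities in $\mathcal X$. We set $w=\min(U-L)$ and $r=a\bar vT/w$.

**Assumption 2.** The functions $L$ and $U$ are $a$-Lipschitz, $0<L<U\le v_0^2/2$, and $aT<\underline v$.

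The last condition says that one period of braking at rate $a$ cannot stop the robot. As in the experiments of [5], the limit curves need not be monotone. A corridor is *polygonal* if $L$ and $U$ are piecewise affine with rational breakpoints and values.

**Definition 1.** A trajectory is *sampled* if $u$ is constant on each interval $[kT,(k+1)T)$, called a *hold*. Its states at the times $kT$ are its *samples*. It is *safe* if it satisfies (1) and stays in $\mathcal X$ until it reaches the target. The *maximal sampled reach-avoid set* $\mathcal R_T$ consists of the initial states of safe sampled trajectories.

Consecutive samples satisfy
$$s_{k+1}=s_k+\tfrac T2(v_k+v_{k+1}),\tag{2}$$
and $e(s)$ is affine between them.

Without sampling, the reach-avoid set is all of $\mathcal X$. Indeed, every state lies on a curve $e=(1-\mu)L+\mu U$ with $\mu\in[0,1]$, and this curve can be followed with $|u|\le a$. In a polygonal corridor the required input is even piecewise constant. Every loss described below is therefore caused by the clock.

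## III. The guaranteed band

For $b\in[0,1]$ we define
$$\mathcal B(b)=\Big\{x\in\mathcal X: L(s)+\tfrac{1-b}{2}w\le e\le U(s)-\tfrac{1-b}{2}w\Big\}.$$
This band covers at least the fraction $b$ of each interval $[L(s),U(s)]$, and $\mathcal B(1)=\mathcal X$. Let
$$\beta(r)=\begin{cases}1,&0<r\le\frac12,\\ 2\sqrt{r(1-r)},&\frac12<r\le1.\end{cases}$$

**Theorem 1.** Consider the system (1) under Assumption 1.

(i) If Assumption 2 holds and $r\le1$, then $\mathcal B(\beta(r))\subseteq\mathcal R_T$.

(ii) For every $r\in(\frac12,1]$ and $b\in(\beta(r),1]$, there are a corridor and a period with ratio $r$, satisfying Assumption 2, for which $\mathcal B(b)\not\subseteq\mathcal R_T$.

The controller behind (i) fixes a reference curve inside the corridor. At each sample it chooses the input that reverses the error in $e$ by the next sample, saturating at $\pm a$ when this is not possible. Each step requires the solution of one scalar equation.

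## IV. Constraint construction and properties

The band shrinks to zero width at $r=1$. We now construct corridors whose ratio exceeds one by an arbitrarily small amount. We work in scaled units, with period $1$, path $[0,\Lambda]$, and a bound $\alpha$ in place of $a$.

**Fact 1.** Let $T=\sqrt{\alpha/(a\Lambda)}$. Dividing positions by $\Lambda$ and multiplying times by $T$ divides velocities by $\sqrt{\alpha\Lambda/a}$ and multiplies inputs by $a/\alpha$. It preserves $r$ and $aT/\underline v$.

For large $\Lambda$, the velocities therefore fall below $v_0$, and all scaled inputs with $|u|\le\alpha$ are admissible. If $\alpha$ is rational and $\Lambda=\alpha J^2/a$ with $J$ an integer, then $T=1/J$ and all scale factors are rational.

Given $\eta\in(0,1)$, we fix an odd integer $m\ge5$ such that
$$\alpha:=\frac1{20m^2}\quad\text{satisfies}\quad\frac{1+\alpha}{1-3/m}\le1+\eta.$$
All constructions end at least one unit before $\Lambda$.

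### A. Gates and combs

A *lower gate* $(p,c)$ is the requirement $e(p)\ge c$, and an *upper gate* $(p,c)$ is the requirement $e(p)\le c$. We call $c$ the *level*. A finite set of gates defines
$$\begin{aligned}U(s)&=\min\Big\{\tfrac12+\alpha,\ \min_{\text{upper}}\big(c+\alpha|s-p|\big)\Big\},\\ L(s)&=\max\Big\{\tfrac12-\alpha,\ \max_{\text{lower}}\big(c-\alpha|s-p|\big)\Big\}.\end{aligned}\tag{3}$$

**Lemma 1.** Suppose that all levels are within $\alpha/m$ of $\frac12$, and that gates of opposite type are at least $1-1/m$ apart. Then, for large $\Lambda$, the corridor (3) satisfies Assumption 2 after scaling, and $r\le1+\eta$. Moreover:

(i) A safe trajectory passes every gate ahead of it. Its velocities, and the distances it covers in each hold, are within $2\alpha$ of $1$.

(ii) A sampled trajectory is safe if it starts before all gates, passes them, and satisfies
$$|u|\le\alpha,\qquad |e-\tfrac12|\le\alpha.\tag{4}$$

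For $1\le V\le1+\alpha/(2m)$, a *comb at $Q$ with velocity $V$* consists of gates of level $V^2/2$ at the positions
$$Q+j-\frac{2j-1}{2m},\qquad j=0,\dots,m+1.$$
They are lower gates for even $j$ and upper gates for odd $j$. Although the corridor remains wide, a comb leaves a sampled trajectory no freedom.

**Lemma 2.** If a safe trajectory has a sample within $7m\alpha$ of the position $Q$ of a comb, then its velocity is $V$ throughout the next $m$ holds.

### B. Windows and multipliers

A *stage* has an entry point $P$, entry and exit velocities $V,V'\in[1,1+\alpha/(2m)]$, and $j\in\{1,2\}$ free holds. It consists of some gates in $(P,Q)$, followed by a comb with velocity $V'$ at
$$Q=P+j-1+\tfrac12(V+V').$$
Its exit point $P'=Q+mV'$ is the entry point of the next stage.

A trajectory *enters with offset $\varphi$* if it has the sample $(P+\varphi,V)$. It *leaves with offset $\varphi'$* if it has the sample $(P'+\varphi',V')$. We say that $\varphi$ *can be carried* to $\varphi'$ if some such trajectory passes the gates of the stage and satisfies (4). The same terms apply to sequences of stages.

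Suppose that a safe trajectory enters with $|\varphi|\le6m\alpha$. By (2) and Lemma 1(i), its sample $j$ holds later is within $|\varphi|+4\alpha\le7m\alpha$ of $Q$. By Lemma 2, it then moves at velocity $V'$ and leaves with offset
$$\varphi'=\varphi\quad(j=1),\qquad\varphi'=\varphi+v_1-1\quad(j=2),\tag{5}$$
where $v_1$ is the velocity after the first hold. Conversely, a trajectory that moves at velocity $V'$ from $Q+\varphi'$ to $P'+\varphi'$ passes the comb whenever $|\varphi'|<1/(2m)$.

A *window* $[b_1,b_2]\subseteq[-\alpha,\alpha]$ consists of two stages with one free hold each. Their velocities are $1\to W\to1$, where $W=1+\Delta_0$ and $\Delta_0=\alpha/(2m)$. Each has one lower gate, half a unit after its entry point. The two levels are
$$\tfrac12+\Delta_0(\tfrac12-b_2)\qquad\text{and}\qquad\tfrac12W^2-\Delta_0(\tfrac12-b_1).$$

**Lemma 3.** A safe trajectory that enters a window with $|\varphi|\le6m\alpha$ has $\varphi\in[b_1,b_2]$ and leaves with the same offset. Every $\varphi\in[b_1,b_2]$ can be carried to itself.

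The next element introduces a binary choice. For an integer $\kappa\ge1+4m/\alpha$, let
$$\varepsilon=\frac1{\kappa-1},\qquad\delta=\varepsilon\Big(1-\frac1{2m}\Big),\qquad\Delta=\delta(1+2\varepsilon).$$
Note that $\Delta\le2\varepsilon\le\alpha/(2m)$. A *fork* is a stage with two free holds, velocities $1\to1+\Delta$, and the following gates.

| Type | Distance after $P$ | Level |
|---|---|---|
| lower | $\delta/(1+\varepsilon)$ | $\frac12-\delta^2/(1+\varepsilon)$ |
| upper | $\delta/\varepsilon$ | $\frac12+\delta^2/\varepsilon$ |
| lower | $2-\Delta/2$ | $\frac12(1+\Delta)^2-\Delta^2+\delta^2$ |

A *join* is a stage with two free holds and velocities $1+\Delta\to1$. It has the same three gates, placed at the listed distances *before* its own point $Q$. A *multiplier $\kappa$* is a fork followed by a join.

**Illustrative Example 2.** Let a trajectory enter a fork with offset zero and apply the input $z$. The comb forces the second input to be $\Delta-z$. The three gates then read $z\ge-\delta$, $z\le\delta$ and $z^2\ge\delta^2$. Thus the inputs $\delta$ and $-\delta$ both pass, while every input between them fails.

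**Lemma 4.** Consider a multiplier $\kappa$ and offsets $\varphi,\varphi'\in[-\omega,\omega]$, where $\omega\le1/(16\kappa^2)$.

(i) If a safe trajectory enters with $\varphi$ and leaves with $\varphi'$, then its first input $z$ is nonzero and
$$\big|\varphi'+\kappa^{\operatorname{sign}z}\varphi\big|\le32\kappa^2\omega^2.$$

(ii) If $\varphi'=-\kappa\varphi$ or $\varphi'=-\varphi/\kappa$, then $\varphi$ can be carried to $\varphi'$.

### C. Chains and synchronisation

Given multipliers $\kappa_1,\dots,\kappa_n$ and a set $S\subseteq\{1,\dots,n\}$, we write
$$N_S=\prod_{i\in S}\kappa_i,\qquad\Pi=\prod_{i=1}^n\kappa_i,\qquad\tau=\frac1{1024\,n\Pi^7},\qquad\omega=2\tau\Pi^2.$$
A *chain* is a sequence $\mathcal I_0,\kappa_1,\mathcal I_1,\dots,\kappa_n,\mathcal I_n$ of windows and multipliers. The first window $\mathcal I_0\subseteq[-\omega,\omega]$ is chosen later. The intermediate windows are $[-\omega,\omega]$. The last has centre $(-1)^n\tau\Pi$ and radius $\tau/(8\Pi)$.

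**Lemma 5.** The following hold.

(i) Let a safe trajectory enter the chain with $|\varphi|\le6m\alpha$, and let $S$ be the set of multipliers in which its first input is negative. Then $\varphi\in\mathcal I_0$ and $|\varphi-\tau N_S^2|\le\tau/4$.

(ii) For any $S$ with $\tau N_S^2\in\mathcal I_0$, the offset $\tau N_S^2$ can be carried through the chain.

A trajectory with a long approach can choose where its samples fall, and might avoid the hypothesis of Lemma 5(i). The last element prevents this. With positions measured from a chosen origin, a *synchroniser* has gates at
$$p_0=-\alpha,\qquad p_j=j(1-1/m)\quad(0<j<2m),\qquad p_{2m}=2m-2+\alpha.$$
For even $j$ they are lower gates with level above $\frac12$. For odd $j$ they are upper gates with level below $\frac12$. They are followed by a comb at $2m$ with velocity $1$ and exit point $3m$.

**Lemma 6.** There are rational levels within $\alpha/m$ of $\frac12$ and a rational $\nu>0$, depending only on $m$, with the following properties.

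(i) Every safe trajectory that starts before $p_0$ leaves the synchroniser with an offset $|\varphi|\le6m\alpha$.

(ii) Let $|\varphi|\le\nu$. From every state with $s\le-(2/\alpha+8)$ and $|e-\frac12|\le\alpha$, some sampled trajectory satisfying (4) passes the synchroniser and leaves with offset $\varphi$.

From now on, all multipliers satisfy $\kappa_i\ge K:=\max\{1+4m/\alpha,\,1/\nu\}$. In particular, $\omega\le\min\{\alpha,\nu\}$.

Any sequence of these elements meets the hypotheses of Lemma 1. The levels are within $\alpha/m$ of $\frac12$ by construction. The groups of gates occupy disjoint intervals, and each begins and ends with a lower gate. Within each group, consecutive gates are at least $1-1/m$ apart.

## V. Loss of ordering and controller design

The safe sets of [5] have intervals as slices, so a velocity between two safe velocities is safe. The maximal sampled set can be very far from having this property.

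**Theorem 2.** Consider the system (1) under Assumption 1, and fix $\eta\in(0,1)$. For every $n\ge1$ there are a period $T$ and a polygonal corridor with $O(n)$ pieces, described by polynomially many bits, that satisfy Assumption 2 and $r\le1+\eta$, and for which the following hold.

(i) The initial slice of $\mathcal R_T$ has at least $2^n$ connected components.

(ii) Let $u(x)$ be any state feedback whose sampled implementation is safe from every state of that slice. Then $u$ changes sign at least $2^n$ times along a segment of constant velocity.

Such feedbacks exist: at each state of $\mathcal R_T$, choose the first input of a safe trajectory.

Part (ii) applies in particular to the controller of [5, Section VI], which interpolates between full braking and full acceleration using two guide curves $g_1>g_2$. When $A=-D$ is constant, the sign of that input is the sign of $(g_1(s)+g_2(s))/2-v$. Polynomial guide curves that serve the whole slice therefore need degree at least $2^n$.

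## VI. Approximation of the maximal sampled reach-avoid set

One might still hope to compute a useful inner approximation, as Theorem 1 does for $r\le1$. The following central result shows that the threshold for doing so is exactly one, unless P = NP.

**Theorem 3.** Consider the system (1) under Assumption 1, and fix $\eta\in(0,1)$. Given a polygonal corridor and a rational period, written in binary and satisfying Assumption 2 and $r\le1+\eta$, it is NP-hard to distinguish between the following cases.

(a) Every state of $\mathcal X$ with $s\le1-\eta$ belongs to $\mathcal R_T$.

(b) No state of $\mathcal X$ with $s\le1-\eta$ belongs to $\mathcal R_T$.

**Corollary 1.** Consider a polynomial time algorithm for these instances that only outputs states of $\mathcal R_T$. Unless P = NP, there are instances of type (a) on which it outputs no state with $s\le1-\eta$.

The hardness does not come from a long horizon, since the number of holds is linear in the number of multipliers. Nor does it require large velocity changes within a hold, since $aT/\underline v\le2\alpha$ can be made as small as desired. Stronger actuators do not help, because the proofs that a state is unsafe never use the input bounds.

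## VII. Conclusions

We determined how far set based velocity shaping extends to a digital implementation, for positive limit curves that the manipulator can follow. Up to the period $w/(a\bar v)$, a safe set bounded by two curves is available, with a sharp worst-case width. Arbitrarily close above this period, the maximal set can have exponentially many components in a slice and is NP-hard to approximate.

The lower bounds use limit curves with corners about one hold apart, whose levels are specified to polynomially many bits. They do not cover algorithms that may violate the constraints by a tolerance, or that must succeed only when a sampled trajectory has a safety margin, as in [12]. We leave open the complexity of exact membership in $\mathcal R_T$ for $\frac12<r\le1$, and that of sampled minimum time control with only an upper limit curve.

## References

[1] J. E. Bobrow, S. Dubowsky and J. S. Gibson, "Time-optimal control of robotic manipulators along specified paths," *Int. J. Robotics Research*, 1985.

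[2] K. G. Shin and N. D. McKay, "Minimum-time control of robotic manipulators with geometric path constraints," *IEEE Trans. Automatic Control*, 1985.

[3] Q.-C. Pham, S. Caron, P. Lertkultanon and Y. Nakamura, "Admissible velocity propagation: Beyond quasi-static path planning for high-dimensional robots," *Int. J. Robotics Research*, 2017.

[4] H. Pham and Q.-C. Pham, "A new approach to time-optimal path parameterization based on reachability analysis," *IEEE Trans. Robotics*, 2018.

[5] R. McGovern, N. Athanasopoulos and S. McLoone, "Set based velocity shaping for robotic manipulators," arXiv:2211.05342, 2022.

[6] L. Consolini, M. Locatelli, A. Minari, Á. Nagy and I. Vajk, "A fast speed planning algorithm for robotic manipulators," arXiv:1802.03294, 2018.

[7] A. Del Prete, "Joint position and velocity bounds in discrete-time acceleration/torque control of robot manipulators," *IEEE Robotics and Automation Letters*, 2018.

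[8] S. Kaynama, J. H. Gillula and C. J. Tomlin, "A sampling-based approach to scalable constraint satisfaction in linear sampled-data systems, Part I: Computation," arXiv:1405.2363, 2014.

[9] J. Breeden, K. Garg and D. Panagou, "Control barrier functions in sampled-data systems," arXiv:2103.03677, 2021.

[10] J. Ding, N. J. Bhave and S. A. Deka, "Reach-avoid model predictive control with guaranteed recursive feasibility via input constrained backstepping," arXiv:2604.03407, 2026.

[11] J. Canny and J. Reif, "New lower bound techniques for robot motion planning problems," *Proc. FOCS*, 1987.

[12] B. Donald, P. Xavier, J. Canny and J. Reif, "Kinodynamic motion planning," *J. ACM*, 1993.

[13] D. Kirkpatrick, I. Kostitsyna and V. Polishchuk, "Hardness results for two-dimensional curvature-constrained motion planning," *Proc. CCCG*, 2011.

[14] N. Korneichuk, *Exact Constants in Approximation Theory*. Cambridge University Press, 1991.

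[15] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.

## Appendix

### A. Proof of Theorem 1

(i) Write $h=w/2$ and $\beta=\beta(r)$. For an initial state in $\mathcal B(\beta)$, choose $\mu\in[0,1]$ so that
$$E=(1-\mu)(L+h)+\mu(U-h)$$
satisfies $|e-E(s)|\le\beta h$ at that state. The function $E$ is $a$-Lipschitz, and the tube $|e-E|\le h$ lies in $\mathcal X$. Extend $E$ by a constant beyond $s=1$.

We show that, from an error $g=e-E(s)$ with $|g|\le\beta h$, one hold can stay in the tube and end with an error of magnitude at most $|g|$. Since $v\ge\underline v>0$ in the tube, repeating this reaches the target.

Assume $g\ge0$, the other case being symmetric. For $u\in[-a,a]$ the velocity stays positive during the hold, and the final error $g^+(u)$ is continuous in $u$. The error is nondecreasing under $u=a$ and nonincreasing under $u=-a$. If $g^+(-a)\ge-g$, apply $u=-a$, and the error stays in $[-g,g]$.

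Otherwise $g^+(-a)<-g\le g^+(a)$, so some $u$ gives $g^+(u)=-g$. Both ends of this hold lie in the tube. By (2), the distance $\ell$ it covers satisfies $a\ell\le a\bar vT=2rh$.

At the fraction $\theta$ of this distance, $E$ differs from its chord by at most
$$(1-\theta)\,a\theta\ell+\theta\,a(1-\theta)\ell=2a\ell\,\theta(1-\theta).$$
The affine function $e$ differs from the same chord by $(1-2\theta)g$. With $t=|1-2\theta|$, we obtain
$$|e-E|\le h\big(\beta t+r(1-t^2)\big).$$
For $r\le\frac12$, the bracket is at most $t+(1-t)=1$. For $r>\frac12$, it is at most $r+\beta^2/(4r)=1$.

(ii) The infimum of $(1-r)/t+rt$ over $t\in(0,1)$ is $\beta(r)$. Choose $t\in(0,1)$ with $(1-r)/t+rt<b$, and set $\theta=(1-t)/2$.

Let $G$ be the triangular wave with slopes $\pm2r$ and values $G(\theta+k)=-(-1)^kr$ for integer $k$. In scaled units, with $\alpha>0$ now a free small parameter, set $h=\alpha/(2r)$ and consider the corridor
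$$e=\tfrac12-(1+r)h+hy,\qquad|y-G(s)|\le1.$$
Its limit curves are $\alpha$-Lipschitz, $\bar v=1$ and $w=2h$, so its ratio is $r$. By Fact 1, it satisfies Assumption 2 for small $\alpha$ and large $\Lambda$.

Since $G(0)=-rt$, the state with $s=0$ and $y=b-rt$ lies in $\mathcal B(b)$. Suppose that it belongs to $\mathcal R_T$ along a sequence $\alpha\to0$, $\Lambda\to\infty$. The velocities tend to $1$, so the position of sample $k$ tends to $k$. Along a diagonal subsequence, the values of $y$ at the samples converge to numbers $y_k\in[-2,2]$. The constraint at $s=\theta+k$ gives, in the limit,
$$(-1)^k\big((1-\theta)y_k+\theta y_{k+1}\big)\le1-r.$$
For $\xi_k=(-1)^ky_k-(1-r)/t$, this reads $\theta\xi_{k+1}\ge(1-\theta)\xi_k$. We have $\xi_0>0$ and $\theta<\frac12$, so $\xi_k\to\infty$. This contradicts $|y_k|\le2$. ∎

### B. Proof of Lemma 1

The functions (3) are $\alpha$-Lipschitz. Subtract any term in the definition of $L$ from any term in the definition of $U$. The difference is $2\alpha$ for the two constants, at least $\alpha-\alpha/m$ for a constant and a gate, and at least $\alpha(1-1/m)-2\alpha/m$ for two gates. Hence $w\ge\alpha(1-3/m)$.

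Velocities in the corridor lie in $[\sqrt{1-2\alpha},\sqrt{1+2\alpha}]\subseteq[1-2\alpha,1+\alpha]$. Together with Fact 1, this gives Assumption 2 and the bound on $r$.

Part (i) follows from these velocity bounds, from (2), and from evaluating (3) at the gates. For (ii), an upper gate gives $e(s)\le e(p)+\alpha|s-p|\le c+\alpha|s-p|$. Thus $e\le U$, and likewise $e\ge L$. ∎

### C. Proof of Lemma 2

Number the samples from the given one. For $k\le m$, sample $k$ is within $9m\alpha<1/(2m)$ of $Q+k$. Every gate is at least $1/(2m)$ away from all the points $Q+k$. Thus gate $j$ lies strictly between samples $j-1$ and $j$ for $1\le j\le m$. Gate $0$ lies inside the first hold, and gate $m+1$ inside the last.

Let $f=e-V^2/2$, with value $f_k$ at sample $k$. At gate $j$ we have $(-1)^jf\ge0$. An affine function that is nonnegative at one point and nonpositive at a second remains nonpositive beyond the second. The same holds with the signs exchanged.

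Gates $0$ and $1$ therefore give $f_1\le0$. Sample $1$ and gate $2$ give $f_2\ge0$. Continuing,
$$(-1)^kf_k\ge0,\qquad k=1,\dots,m.$$
The same argument, run backwards from gates $m+1$ and $m$, gives
$$(-1)^kf_k\le0,\qquad k=0,\dots,m-1.$$
Hence $f_1=\dots=f_{m-1}=0$. Inside the first hold, $f$ now has the sign of $f_0$, so gates $0$ and $1$ force $f_0=0$. Likewise $f_m=0$. ∎

### D. Proof of Lemma 3

By (5), both stages preserve the offset, and their free inputs are $\Delta_0$ and $-\Delta_0$. The values of $e$ at the two gates are
$$\tfrac12+\Delta_0(\tfrac12-\varphi)\qquad\text{and}\qquad\tfrac12W^2-\Delta_0(\tfrac12-\varphi).$$
The gates are passed exactly when $\varphi\le b_2$ and $\varphi\ge b_1$. This trajectory satisfies (4). ∎

### E. Proof of Lemma 4

We first analyse the fork. By (5), its inputs are $z$ and $\Delta-z$, and its exit offset is $\psi=\varphi+z$. Set
$$X=\varphi/\delta,\quad Z=z/\delta,\quad Y=\psi/\delta,\quad X_1=\varepsilon X,\quad X_2=(1+\varepsilon)X.$$
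Since $\varepsilon\delta\ge1/(2\kappa^2)$, we have $|X|\le\varepsilon/8$ and $|X_1|\le|X_2|\le\varepsilon/4$.

The first hold starts before the first gate and ends within $2\alpha$ of $P+1$. It therefore contains the first two gates and not the third. On it, $e=\frac12+z(s-P-\varphi)$, so these two gates read
$$Z(1-X_2)\ge-1,\qquad Z(1-X_1)\le1.\tag{6}$$
Using $1/(1-y)\le1+y+2y^2$ for $|y|\le\frac12$, we get
$$-1-X_2-2X_2^2\le Z\le1+X_1+2X_1^2.\tag{7}$$

The second hold ends at a signed distance $\psi+\Delta$ after the third gate. By (7),
$$(\psi+\Delta)/\delta\ge2\varepsilon-X_1-2X_2^2>0,$$
so this gate lies in the second hold. It reads $(\Delta-z)(\varphi+z+\Delta)\le\Delta^2-\delta^2$, which is equivalent to
$$(Z-1-X_1)(Z+1+X_2)\ge-X_1X_2.\tag{8}$$

We claim that $Z$ is within $2X_2^2\le8X^2$ of $1+X_1$ or of $-1-X_2$. Outside the interval between these numbers, this follows from (7). Inside it, the distances from $Z$ to the endpoints have sum at least $1$ and, by (8), product at most $X_2^2$. The smaller distance is then at most $2X_2^2$.

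Consequently $Z\ne0$, the number $Y=X+Z$ has the sign of $Z$, and
$$\begin{aligned}|Y-1-(1+\varepsilon)X|&\le8X^2&&\text{if }Y>0,\\ |Y+1+\varepsilon X|&\le8X^2&&\text{if }Y<0.\end{aligned}\tag{9}$$

(i) Since $|\psi|\le3\alpha$, formula (5) also applies to the join. Reflect positions about the midpoint of the join's interval $[P,Q]$ and reverse time. This preserves velocities and holds. It turns the join into a fork with entry offset $-\varphi'$ and exit offset $-\psi$. Thus (9) also holds for the pair $(-X',-Y)$, where $X'=\varphi'/\delta$.

Eliminating $Y$ gives
$$\begin{aligned}|\varepsilon X'+(1+\varepsilon)X|&\le16\omega^2/\delta^2&&\text{if }z>0,\\ |(1+\varepsilon)X'+\varepsilon X|&\le16\omega^2/\delta^2&&\text{if }z<0.\end{aligned}$$
The result follows from $(1+\varepsilon)/\varepsilon=\kappa$ and $1/(\varepsilon\delta)\le2\kappa^2$.

(ii) The choices $Z=1+X_1$ and $Z=-1-X_2$ both satisfy (6) and (8). They give $Y=1+(1+\varepsilon)X$ and $Y=-1-\varepsilon X$ exactly. Use one choice in the fork and the other in the reflected join. The offsets between the two stages agree precisely when $X'=-\kappa X$ or $X'=-X/\kappa$, respectively.

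All inputs have magnitude at most $4\varepsilon\le\alpha$, and all velocities are within $2\varepsilon\le\alpha/2$ of $1$. Hence (4) holds. ∎

### F. Proof of Lemma 5

We have $\omega=1/(512n\Pi^5)\le1/(16\kappa_i^2)$, and all windows lie in $[-\omega,\omega]$.

(i) Lemma 3 gives $\varphi_0:=\varphi\in\mathcal I_0$. Suppose that the trajectory enters multiplier $i$ with $|\varphi_{i-1}|\le\omega$. By (5), it leaves with an offset $|\varphi_i|\le\omega+4\alpha\le6m\alpha$. Lemma 3 then gives $\varphi_i\in\mathcal I_i$. By induction, Lemma 4(i) applies to every multiplier.

The product of the factors $\kappa_i^{\pm1}$ is $\Pi/N_S^2$. Summing the propagated errors,
$$\Big|\varphi_n-(-1)^n\frac{\Pi}{N_S^2}\varphi\Big|\le\sum_{i=1}^n32\kappa_i^2\omega^2\prod_{j>i}\kappa_j\le32n\Pi^2\omega^2=\frac{\tau}{8\Pi}.$$
Since $\varphi_n\in\mathcal I_n$, we obtain $|\varphi-\tau N_S^2|\le\tau N_S^2/(4\Pi^2)\le\tau/4$.

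(ii) Start from $\varphi_0=\tau N_S^2$. Put $\varphi_i=-\varphi_{i-1}/\kappa_i$ for $i\in S$, and $\varphi_i=-\kappa_i\varphi_{i-1}$ otherwise. Then $|\varphi_i|\le\tau\Pi^2<\omega$ for all $i$, and $\varphi_n=(-1)^n\tau\Pi$. Lemmas 3 and 4(ii) give the trajectory. ∎

### G. Proof of Lemma 6

(i) The function $e-\frac12$ alternates strictly in sign at $p_0,\dots,p_{2m}$. Its slope $u$ therefore takes alternating signs somewhere in each of the $2m$ successive gaps. Since $u$ changes only at samples, there are at least $2m-1$ samples in $(p_0,p_{2m})$.

The last of them lies between $-\alpha+(2m-2)(1-2\alpha)$ and $2m-2+\alpha$, and so within $4m\alpha$ of $2m-2$. Two holds later, there is a sample within $6m\alpha$ of $2m$. By Lemma 2, the trajectory moves through the comb at velocity $1$ and keeps this offset.

(ii) For $0\le j<2m$ we have $p_j<j$ and $p_{j+1}>j-1$. We can thus choose rational points
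$$c_j\in(p_j,p_{j+1})\cap(j-1,j).$$
Let $F$ be the continuous function on $[-2,2m]$ that is affine between consecutive integers and satisfies
$$F(-2)=F(2m)=0,\qquad F(-1)=1,\qquad F(c_j)=0.$$
These conditions determine $F(0),\dots,F(2m-1)$ in turn, as nonzero rationals of alternating sign. On $[-1,2m-1]$, $F$ vanishes and changes sign exactly at the points $c_j$. Hence $(-1)^jF(p_j)>0$.

Consider the sampled trajectory with velocities $1+\nu F(k)$ at samples $k=-2,\dots,2m$, positioned so that its last sample is at $2m+\varphi$. For $|\varphi|\le\nu$, sample $k$ is at $k+O(\nu)$. Therefore
$$e(p_j)=\tfrac12+\nu F(p_j)+O(\nu^2),$$
with constants depending only on $m$.

Give gate $j$ the level $\frac12+\frac12\nu F(p_j)$. For a sufficiently small rational $\nu$, these levels are within $\alpha/m$ of $\frac12$, and the trajectory satisfies (4), passes these gates, and starts at a position of at least $-3$. Continued at velocity $1$, it passes the comb and leaves with offset $\varphi$.

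It remains to reach its first sample from the given state. Two holds with $u=(1-v)/2$ bring the velocity to $1$ and cover less than three units. Let $M=2/\alpha$, which is an integer. The remaining distance is $I+d$, with an integer $I\ge M+1$ and $d\in[0,1)$. Use $I$ holds, with velocity $1+d/M$ at $M$ of the interior samples and velocity $1$ at the other samples. By (2), they cover exactly $I+d$, and (4) holds throughout. ∎

### H. Proof of Theorem 2

Take the first $n$ primes that are at least $K$, and let $H$ be one more than their product. Use the $n+2$ multipliers $\kappa_1=H$, $\kappa_2=H+1$ and these primes. If $N$ is a product of some of the primes, then
$$N<H\le HN<(H+1)N<H(N+1)\le H^2<H(H+1)N.\tag{10}$$
Hence the $2^{n+2}$ numbers $N_S$ are distinct.

Place a comb with velocity $1$ at $Q=1$, followed by the chain with $\mathcal I_0=[-\omega,\omega]$, and scale by Fact 1 with rational factors. There are $O(n)$ gates, each described by polynomially many bits. All gate terms in (3) have slopes $\pm\alpha$, so $L$ and $U$ have $O(n)$ pieces.

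(i) On a safe trajectory from $(0,v)$, the next sample is within $2\alpha$ of $1$. By Lemma 2 and (2), the trajectory enters the chain with offset $(v-1)/2$. By Lemma 5(i), $v$ is within $\tau/2$ of one of the numbers $v_S=1+2\tau N_S^2$.

Conversely, from $(0,v_S)$, the input $1-v_S$ has magnitude at most $\omega\le\alpha$ and leads to velocity $1$ and offset $\tau N_S^2$. Lemmas 5(ii) and 1(ii) give $(0,v_S)\in\mathcal R_T$. The numbers $v_S$ are at least $2\tau$ apart, so they lie in different components.

(ii) Let $P_1$ be the entry point of the first multiplier. Every safe trajectory from $(0,v_S)$ has the sample $(P_1+\tau N_S^2,1)$. By Lemma 5(i) and the distinctness of the $N_S$, its input there is negative if $1\in S$ and positive otherwise.

By (10), the $2^{n+1}$ numbers $HN$ and $(H+1)N$, in increasing order, alternate between these two cases. Thus $u$ changes sign at least $2^{n+1}-1$ times along the line $v=1$. ∎

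### I. Proof of Theorem 3 and Corollary 1

We reduce from SUBSET PRODUCT, which is NP-complete [15, problem SP14]: given positive integers $\kappa_1,\dots,\kappa_n$ and $B$ in binary, decide whether $N_S=B$ for some $S$.

We may discard factors equal to $1$ and assume that $n\ge1$ and $B\le\Pi$. Raising all the numbers to the fixed power $\lceil\log_2K\rceil$ preserves the answer and ensures $\kappa_i\ge K$.

Take a synchroniser followed by the chain with these multipliers and
$$\mathcal I_0=\big[\tau B^2-\tau/4,\ \tau B^2+\tau/4\big].$$
Include the $2/\alpha+8$ units before the origin of the synchroniser and one unit after the chain. The resulting block has length $O(n)$.

Place the block at the end of a path of length $\Lambda=\alpha J^2/a$. Here $J$ is the least positive integer for which the block fits in the last fraction $\eta$ of the path and the rescaled velocities are at most $v_0$. Thus $\Lambda=O(n)$. The corridor (3), scaled by Fact 1, is polygonal and computable in polynomial time. By Lemma 1, it satisfies Assumption 2 and $r\le1+\eta$.

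Suppose that $N_S=B$ for some $S$. Since $\tau B^2\le\omega\le\nu$, Lemma 6(ii) takes every state of $\mathcal X$ in the first fraction $1-\eta$ of the path to the chain, with offset $\tau B^2$. Lemma 5(ii) carries this offset through the chain, and the trajectory then continues at velocity $1$. It is safe by Lemma 1(ii), so case (a) holds.

Conversely, suppose that one such state belongs to $\mathcal R_T$. By Lemma 6(i), a safe trajectory from it enters the chain with $|\varphi|\le6m\alpha$. By Lemma 5(i), $\varphi\in\mathcal I_0$ and $|\varphi-\tau N_S^2|\le\tau/4$ for some $S$. Then $|N_S^2-B^2|\le\frac12$, so $N_S=B$. Therefore case (b) holds whenever the SUBSET PRODUCT instance has no solution.

For the corollary, the algorithm outputs no state with $s\le1-\eta$ in case (b). If it always output one in case (a), it would distinguish the two cases in polynomial time. ∎
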